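# Causes for Query Answers under Inclusion Dependencies: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Salimi defined actual causes for query answers under integrity constraints, and showed that constraints can make causes NP-hard to recognize. We determine which sets of inclusion dependencies, without repeated attributes, have this effect. We classify each set by the data complexity of its hardest union of conjunctive queries. Queries may use constants and additional unconstrained predicates, but no built-ins. When all tuples are endogenous, the complexity is first-order, NL-complete, or NP-complete, and it is decidable which. The first case is that of core chase termination. The second arises from just two forms of recursion, successor chains and alternating chains. When exogenous tuples are allowed, the middle case disappears: every set not equivalent to full inclusion dependencies has an NP-complete conjunctive query.

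## 1. Introduction

One way to explain a query answer is to identify the tuples on which it depends. Meliou et al. [12] made this precise. A tuple is an *actual cause* for an answer if, once some other tuples have been deleted, the answer holds with it and fails without it. Only *endogenous* tuples may be deleted, and the others are *exogenous*. For unions of conjunctive queries (UCQs), causes can be recognized in polynomial time [12, 2].

Databases usually come with referential constraints, which arbitrary deletions violate. Bertossi and Salimi [3] therefore required the hypothetical databases in the definition to satisfy the constraints. They showed that causality can then be NP-complete. Their proof uses a dependency whose consequent is a whole conjunctive query, together with auxiliary tuples that must not be deleted. The result is also reported as hardness under inclusion dependencies (INDs) [3, 1].

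This leaves a question that a schema designer would ask: *which* INDs make causes hard to recognize? To our knowledge it has not been studied. Recent work on causes and relevant tuples treats combined complexity and ontologies [4], or recursive queries [15], without restricting the admissible deletions. Work on repairs gives bounds for syntactic classes of dependencies [5, 11]. We classify the individual sets of dependencies, quantifying over the queries. This viewpoint is borrowed from ontology-based data access, where it has been applied to closed predicates [10].

The answer is sensitive to small changes. Suppose every manager is an employee, and all tuples are endogenous. If the relation has only the columns *employee* and *manager*, causality is in NL for every UCQ. With a third column, even one that no constraint mentions, it is NP-complete for some UCQ.

We prove the following for every finite set Σ of INDs.

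1. If all tuples are endogenous and the core chase for Σ always terminates, causes are first-order definable for every UCQ.
2. If all tuples are endogenous and Σ is *threadlike* (Definition 3), causality is in NL for every UCQ, and NL-hard for some UCQ.
3. For every other Σ, causality is NP-complete for some UCQ, even if all tuples are endogenous. It is decidable which of the three cases holds.
4. With exogenous tuples, causes are first-order definable for every UCQ if Σ is equivalent to a set of full INDs. Otherwise causality is NP-complete for some conjunctive query.

The hard queries use one predicate outside Σ, and those in items 2 and 3 also use constants.

Sections 2 and 3 fix the setting. Section 4 analyzes the recursion in a set of INDs and states the trichotomy, which Sections 5 and 6 prove. Section 7 treats exogenous tuples, and Section 8 concludes. One proof is deferred to the Appendix.

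## 2. Preliminaries

An *instance* is a possibly infinite set of tuples R(a₁,…,aₙ) over a finite schema, whose largest arity we call r. A *database* is a finite instance. A tuple is *simple* if its arguments are distinct. Two elements are *adjacent* if they occur at different positions of one tuple. Connectedness, distance and cliques refer to adjacency. We say that I *maps to* J if there is a homomorphism from I to J, which may move every element unless we say otherwise.

Queries are Boolean UCQs with constants and without built-ins. An answer to a non-Boolean query is handled by substituting it into the query.

An IND has the form R[i₁,…,iₘ] ⊆ S[j₁,…,jₘ], where m ≥ 1 is its *width* and neither side repeats a position. It requires every R-tuple to have a *witness*: an S-tuple that agrees with it on the listed positions. It is *full* if m is the arity of S. We write Σ_{≥t} and Σ_{>t} for the INDs in Σ of width at least t and more than t. A *model* is an instance satisfying the INDs in question, by default Σ.

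We use three known facts. The first is immediate.

- **(P1)** Unions and homomorphic images of models are models.
- **(P2)** The chase of a simple tuple f adds a witness, with new elements at the unlisted positions, for every tuple and every applicable IND. The result, chase_Σ(f), is a model consisting of simple tuples. Every homomorphism from f to a model extends to it [8].
- **(P3)** If a UCQ is false in chase_Σ(f), it is false in some finite model containing f. This is Rosati's finite controllability theorem [13].

We call Σ *terminating* if, for every simple tuple f, some finite model inside chase_Σ(f) contains f. Equivalently, all databases have finite universal models, that is, the core chase always terminates [6]. By (P1) and (P2), every tuple of every model of a terminating Σ lies in a submodel of bounded size. Throughout, *bounded* means bounded in terms of Σ and the query.

A *cell* is the set of all simple tuples over r elements. It satisfies every IND. To *attach a cell* at a set Y is to add a cell over Y and r − |Y| new elements.

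## 3. Causality under INDs and its Decision Problem

**Definition 1** [3]. Let D = Dⁿ ∪ Dˣ be a database satisfying Σ, partitioned into endogenous and exogenous tuples. A tuple τ ∈ Dⁿ is an *actual cause* for Q under Σ if there is Γ ⊆ Dⁿ such that D∖Γ and D∖(Γ ∪ {τ}) both satisfy Σ, and Q holds in the former but not in the latter. CDP(Q,Σ) is the problem of deciding this, given D and τ. Its restriction to Dˣ = ∅ is CDPⁿ(Q,Σ). ■

Both problems are clearly in NP.

**Example 1.** Let R(x,y) say that x reports to y, and let Σ = {R[2] ⊆ R[1]}. Consider

D = {Audit(e), R(e,a), R(a,b), R(b,b), R(a,c), R(c,d), R(d,c)},

Q = ∃x R(x,x) ∨ ∃x∃y (Audit(x) ∧ R(x,y)).

To make Audit(e) decisive we must keep R(e,a), and therefore a chain of managers above a. The chain through b makes Q true by itself, but the chain through c does not. So Audit(e) is a cause, with Γ = {R(a,b), R(b,b)}. ■

The example shows the underlying task: complete a few tuples to a model while keeping a query false. A *solution for* (W,E,Q) is a model B with W ⊆ B ⊆ E and B ⊭ Q.

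**Lemma 1.**

(a) Let the disjuncts of Q have at most k atoms. Then τ ∈ Dⁿ is a cause iff there is W ⊆ D∖{τ}, with |W| ≤ k + |Σ|, such that W ∪ {τ} satisfies Q and contains witnesses for τ for all applicable INDs, and (Dˣ ∪ W, D∖{τ}, Q) has a solution.

(b) Fix a database W and a UCQ *Bad*, and let U be a new predicate. Let D ⊇ W be a finite model. Then (W,D,*Bad*) has a solution iff U(c) is a cause for *Bad* ∨ (U(c) ∧ ⋀W) in D ∪ {U(c)}, with all tuples endogenous.

**Proof.** In both parts the solution is the database that remains after deleting Γ and the candidate cause. In (a), W consists of one match of Q and the witnesses for τ, with τ itself left out. ■

All lower bounds for CDPⁿ will use part (b).

**Proposition 1.** If Σ is terminating, CDPⁿ(Q,Σ) is first-order definable for every UCQ Q.

**Proof.** A solution in Lemma 1(a) contains a bounded submodel for each tuple of W. Their union is again a solution, because Q is monotone. So it suffices to quantify over boundedly many tuples. ■

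## 4. The Recursion in a Set of INDs

### 4.1. Blocks and rank

We examine Σ one width at a time. Fix t ≥ 1 and assume that Σ_{>t} is terminating.

A *pattern* on a t-element set X is an expression R(u₁,…,uₙ) in which each element of X occurs once and all other arguments are stars. A tuple *realizes* it if it arises by filling in the stars, and an instance realizes it if one of its tuples does. Filling in the stars of π with distinct new elements gives the tuple f_π.

For patterns on X, write π′ ⊑ π if the chase of f_π with Σ_{>t} realizes π′, and π′ ≤ π if its chase with Σ_{≥t} does. Both preorders are computed by following the INDs that carry all of X. By (P2), the patterns realized in a model of Σ_{>t} are closed downwards under ⊑, and those realized in a model of Σ_{≥t} under ≤. We write T* for the downward closure of T under ≤.

The *block* Bl(π) is an inclusion-minimal finite model of Σ_{>t} that realizes π and lies in the chase of f_π with Σ_{>t}. Its *root* is X. It exists by termination, and can be found by search. It has the following properties.

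- **(B1)** On X it realizes exactly the patterns ⊑ π. It maps, fixing X, to every model of Σ_{>t} that realizes π.
- **(B2)** No proper subset is a model of Σ_{>t} that realizes π.
- **(B3)** If π has no star, the block is one tuple. Otherwise, any two of its tuples are linked by a sequence of its tuples in which consecutive members share more than t elements.

Property (B1) follows from (P2). For (B3), note that the tuples linked in this way to one realizing π form a model of Σ_{>t}. By (B1) and (B2), blocks of ⊑-equivalent patterns map onto each other, so they are isomorphic. We also call their copies blocks.

Let Y be a t-element set inside a tuple of a block K, other than the root. Let T be the set of patterns on Y that K realizes. The *needs* of Y are the ⊑-maximal patterns of T*∖T, one from each equivalence class. For each need π, attach a copy of Bl(π) with root Y and otherwise new elements. The blocks so attached, for all Y, are the *children* of K.

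Together, K and its children realize exactly T* on Y. No later descendant contains Y, since the root of a grandchild contains an element outside K.

Start with any model of Σ_{>t} consisting of simple tuples, attach the needed blocks at all t-element sets inside its tuples, and continue with their descendants. The resulting *expansion* is a model of Σ_{≥t}. By (B1), a homomorphism into a model M of Σ_{≥t} extends from any block to its children, provided that t = 1 or that all tuples of M are simple.

**Lemma 2 (forcing).** Let B be a model of Σ_{≥t}, and let K′ be the child of K for a need π.

(a) If K ⊆ B, then B realizes π. Neither K nor any other child of K realizes π.

(b) If B ∩ K′ realizes π, and no tuple of B∖K′ shares more than t elements with K′, then K′ ⊆ B.

**Proof.** Part (a) follows from (B1) and the maximality of needs. In (b), B ∩ K′ is a model of Σ_{>t}, so (B2) applies. ■

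Define a finite directed multigraph G_t. Its nodes are the patterns with at least one star, up to renaming and ⊑-equivalence. It has one arc from π to π′ for each child of Bl(π) with such a pattern π′.

For an instance M of simple tuples, let M⁺ be obtained by attaching a cell at each nonempty set of fewer than t elements inside a tuple. If M satisfies Σ_{≥t}, then M⁺ satisfies Σ. If B ⊆ M⁺ satisfies Σ, then B ∩ M satisfies Σ_{≥t}, because the added cells contain fewer than t elements of M.

**Lemma 3.**

(a) If G_t is acyclic, then Σ_{≥t} is terminating.

(b) If G_t has a cycle, then Σ is not terminating. Moreover, one can build in time polynomial in n a model Mₙ of Σ_{≥t} with blocks K₁,…,Kₙ, each a child of the previous one, such that every submodel containing K₁ contains them all. The block K₁ does not depend on n.

**Proof.** (a) Given a simple f, expand a finite model of Σ_{>t} that contains f and lies in its chase. The expansion is finite and maps to the chase of f with Σ_{≥t}, fixing f. Take its image.

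(b) Obtain K₁,…,Kₙ by following the cycle, and add all their remaining children. Attach cells at the root of K₁, and at all non-root t-element sets inside tuples of the added children. This gives a model Mₙ of Σ_{≥t}.

Its blocks and cells are glued in a tree, and any two share at most t elements. No cell contains the root of K_{i+1} for i ≥ 1. So Lemma 2 forces K₂,…,Kₙ in turn. Thus the fixed set K₁ forces arbitrarily many tuples in the models Mₙ⁺, and Σ is not terminating. ■

Since Σ_{>r} is empty, we can construct G_r, G_{r−1}, … until a cycle appears or G₁ has been examined.

**Definition 2.** The *rank* of Σ is the index t of the first graph with a cycle, or 0 if there is none. ■

The rank is computable, and it is 0 iff Σ is terminating. Decidability of termination is already known for all linear rules with atomic heads, through a related search for repeating chase steps [9]. What we need from the present construction is the forcing property.

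### 4.2. Rank one and the classification

For t = 1, a pattern is just a position of a predicate. A *role* is a ⊑-equivalence class of positions, which we identify with a representative. An element *has* p if it occurs at p. A model of Σ_{>1} satisfies Σ iff the positions of each element are closed downwards under ≤.

Suppose Bl(p) has two elements. Then p is a position of a binary predicate, and we write p⁻ for the other position. Read from its other element, the block is Bl(p⁻). Also, q ⊑ p implies q⁻ ⊑ p⁻. We call p *symmetric* if p and p⁻ are the same role.

**Definition 3.** A set Σ is *threadlike* if it has rank 1 and the following hold.

- **(T1)** Every role on a cycle of G₁ has a two-element block and exactly one outgoing arc.
- **(T2)** Every simple cycle is a loop (a *successor* cycle), or consists of two symmetric roles (an *alternating* cycle).
- **(T3)** The *types* of the cycles are linearly ordered by inclusion, where the type of the cycle through p is {p⁻}*. ■

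The two roles of an alternating cycle give the same type, since each is ≤ the other.

**Theorem 1.** Let Σ be a finite set of INDs. Queries range over the UCQs on all schemas extending that of Σ. Exactly one of the following cases applies, and it is decidable which.

(a) Σ is terminating. Then CDPⁿ(Q,Σ) is first-order definable for every Q.

(b) Σ is threadlike. Then CDPⁿ(Q,Σ) is in NL for every Q, and NL-complete for some Q.

(c) Σ is neither. Then CDPⁿ(Q,Σ) is NP-complete for some Q.

Decidability and part (a) have been shown. Part (b) is Propositions 2 and 3, and part (c) is Propositions 4–6. Unconstrained predicates only add isolated nodes to the graphs G_t, so they do not change the case.

**Example 2.** Below, R and S are binary, and P is ternary. "R symmetric" stands for R[1,2] ⊆ R[2,1].

| Σ | Reason | Hardest query |
|---|---|---|
| Dep[1,2] ⊆ Course[3,2], from [3] | rank 0 | first-order |
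| R[2] ⊆ R[1] | successor cycle | NL-complete |
| R[2] ⊆ R[1], R symmetric | rank 0 | first-order |
| R[1] ⊆ S[1], S[1] ⊆ R[1], both symmetric | alternating cycle | NL-complete |
| P[2] ⊆ P[1] | (T1) fails | NP-complete |
| R[2] ⊆ S[1], S[2] ⊆ R[1] | (T2) fails | NP-complete |
| R[2] ⊆ R[1], S[2] ⊆ S[1] | (T3) fails | NP-complete |
| the previous set, with S[1,2] ⊆ R[1,2] | nested types | NL-complete |
| P[2,3] ⊆ P[1,2] | rank 2 | NP-complete |

Thus adding a dependency can lower the complexity as well as raise it. ■

The proofs for rank 1 use the *unfolding* L of a simple cycle p₀,…,p_{ℓ−1} of G₁, with indices of roles read modulo ℓ. Its *spine* consists of blocks K_i for i ∈ ℤ. The block K_i has role p_i and root x_i, and K_{i+1} is its child along the cycle. The x_i are the *joints*. The instance L consists of the spine and all its descendants.

It is a model of bounded degree, all its tuples are simple, and shifting by ℓ is an automorphism. By Lemma 2, a submodel of L that contains a block contains all its descendants.

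Under (T1), L is a *line*: it consists of the two-element blocks K_i and unary tuples on the joints. If (T2) also holds, every element of the line has exactly the positions in the type of the cycle.

## 5. Causality under Threadlike Dependencies

Let Σ be threadlike, and let p lie on a cycle. A *step* from u to v is a homomorphic image of Bl(p), with the root sent to u and the other element to v, together with the unary tuples on v prescribed by the cycle's type. A *walk* is a sequence of consecutive steps whose roles follow the cycle. Steps and walks inherit the type of their cycle.

An element is *passed* once a step into it and the next step out of it are both present. It then has all positions of their type. In a model, every element that has p starts arbitrarily long walks.

The algorithm rests on the fact that a UCQ cannot notice when two long walks merge.

**Proposition 2.** If Σ is threadlike, then CDPⁿ(Q,Σ) is in NL for every UCQ Q.

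**Proof.** Let k ≥ 2 bound the number of atoms in a disjunct of Q. By Lemma 1(a), it suffices to decide whether (W,E,Q) has a solution, for bounded W.

*Certificates.* A certificate is a bounded set C, with W ⊆ C ⊆ E, and a list of pairs of walks in C, called *stubs*, of k + 2 steps each. The last element of the first stub of a pair and the first element of the second are *tips*. Their other ends are *anchors*. We require:

1. C satisfies Σ_{>1} and falsifies Q. The positions of every element other than a tip are closed under ≤.
2. The k + 2 non-anchor elements of the stubs are all distinct, within and across stubs. They are neither anchors nor constants of Q, and they occur in C only in the steps of their own stub.
3. Each pair is joined into one walk by a *bridge*: a walk in E from tip to tip whose inner elements are neither in C nor constants of Q, and which never returns to an element within k steps.

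The bounded objects can be enumerated in logarithmic space. A bridge can be guessed while remembering only its last k + 1 elements and the current role. So it remains to show that a solution exists iff a certificate does.

*From a solution to a certificate.* Let B be a solution. For each w ∈ W, take a simple tuple f with the same predicate, and a finite model of Σ_{>1} inside its chase that contains f. Expand it, but never attach a block whose role lies on a cycle. The result is bounded and maps to B, sending f to w. Let C₀ be the union of the images. The omitted blocks leave boundedly many *requests* (a,p), where a has p in B.

Treat the requests in order of decreasing type, using (T3). For (a,p), follow a walk in B from a, starting with role p. Stop at the first step that ends at an element already passed, on this walk or an earlier one. Let B₀ consist of C₀ and these steps.

Then B₀ is a model. It satisfies Σ_{>1} by (P1). The first steps supply the positions missing from C₀. Every other end of a step is at an element passed by a walk of the same or a larger type.

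Cut the walks at the elements of C₀, the constants of Q, and the last elements of walks. Each element is passed at most once, so there are boundedly many parts. An inner element of a part occurs only in its two steps on that part. From each part with more than 2(k + 2) steps, keep just the first k + 2 and the last k + 2. What remains of B₀ is a certificate, with the removed middles as bridges.

*From a certificate to a solution.* Treat the pairs in order of decreasing type. Add the steps of the bridge from its beginning, until it is exhausted or a step ends at an element already passed. In the latter case, also add its steps backwards from the second tip, until a step starts at an element already passed. Call each such forward or backward sequence a *run*. The result B lies between W and E. It is a model for the same reason as B₀.

Let H be the undirected multigraph formed by the steps of the stubs and runs, with the anchors deleted. We claim that H has no cycle of length at most k. Any cycle uses a step of some run. Consider the last run that it uses. When that run was added, it prolonged a stub that ends in a leaf of H, and met nothing else before its final element. So the cycle can exist only if the run ended on itself. It is then a closed part of a bridge, and has more than k steps.

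Suppose a disjunct of Q has a match in B. Let J be a connected component of its image that is not contained in C. It has at most k tuples, and one of them lies on a run. As the stubs are longer than k, all elements of J lie in H. So J contains no constant of Q, and the edges of H that it uses form a tree.

Take a pair of largest type, and let L be its line. Every element of L has every position that occurs in a step of a stub or run. By (B1), we can therefore map J to L edge by edge, and unary tuples are preserved. The image spans at most k edges, and L has period at most 2. Hence J maps into the first stub of that pair.

Moving every such component in this way gives a match of Q in C, contrary to condition 1. So B is a solution. ■

**Proposition 3.** If Σ is threadlike, then CDPⁿ(Q,Σ) is NL-hard for some UCQ Q.

**Proof.** We reduce from reachability in a layered digraph, from the only vertex s of layer 0 to the only vertex s′ of layer n. We may assume that n ≥ 4 is even and that s has one outgoing arc. Fix a cycle of G₁. Identify s′ with s, and replace every arc leaving layer i by a step with role p_i.

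Add an element o and, for each vertex x, all tuples over {x,o} in which x occurs at most once. These tuples form a model and give every element all positions. So the resulting database D is a model. Let W be the step leaving s, and let *Bad* say that o occurs in some tuple.

The steps along a path from s to s′ form a solution. Conversely, by Lemma 2, a solution that contains a block entering a vertex contains a block leaving it. So it contains such a path. Now apply Lemma 1(b). ■

## 6. The Intractable Cases

### 6.1. Rank at least two

Here the recursion is driven by INDs of width at least 2. Chains can therefore share single elements without supplying each other's witnesses.

**Proposition 4.** If Σ has rank t ≥ 2, then CDPⁿ(Q,Σ) is NP-hard for some UCQ Q.

**Proof.** Let c bound the number of elements of a block or cell, and let N = max(c,16) + 1. Let *Bad* say that there are N pairwise adjacent elements. All tuples below are simple, so *Bad* asks for an N-clique. The model Mₙ of Lemma 3 has none, since each of its cliques lies in one block or cell.

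*Forced pairs.* For even i < n, the root of K_{i+1} contains a non-root element a_i of K_i. A tuple of K_{i+1} realizing its pattern contains a_i and a non-root element b_i. Among the elements of K₁,…,K_j, a non-root element of K_j is adjacent only to elements of K_j. So each pair (a_i,b_i) is adjacent to at most 2c earlier pairs. Greedy colouring yields Ω(n) disjoint pairs with no adjacency between different pairs. None of them meets K₁.

*A graph problem.* Take a CNF formula with at most three literals per clause, at most three occurrences per variable, and no tautological clause. Satisfiability of such formulas is NP-complete [14]. For each clause, create a star with one edge per literal. For each two complementary occurrences, complete the four endpoints of their edges to an N-clique, using N − 4 new vertices. Regard every added edge as a further star with one leaf. Call the graph H.

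Each original vertex has at most 15 original neighbours, so H has only the intended N-cliques. Hence the formula is satisfiable iff one can choose an edge from every star without creating an N-clique.

As H has bounded degree, we can colour its stars with a fixed number of colours, so that stars of one colour are disjoint and are not joined by any edge.

*The database.* For each colour, take a separate copy M of a long enough Mₙ. Assign one of its forced pairs (a,b) to each star of that colour. A choice of one edge from each of these stars defines a *version* of M: rename each a as the centre of its star, and each b as the chosen leaf.

Let M′ be the union of all versions. It is a model of Σ_{≥t} that maps back to M. A tuple contains at most one of the elements b, so M′ can be computed in polynomial time. Let D₀ be the union of the M′ over all colours, and let D = D₀⁺. Let W be the union of the copies of K₁, which is a fixed set.

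Two elements of one M′ are never adjacent through a tuple of another colour. Otherwise they would form an edge of a star of that other colour, with both ends in stars of the first colour. This is excluded by the colouring, since the leaves of a star are not adjacent in H.

*Correctness.* Let B be a solution. As t ≥ 2, each B ∩ M′ is a model of Σ_{≥t}. Its image in M is a submodel containing K₁, and so it contains every K_i. Thus B makes the centre of every star adjacent to one of its leaves. Since B has no N-clique, the formula is satisfiable.

Conversely, take a choice of edges without an N-clique. Let B consist of the corresponding versions and the cells of D attached inside their tuples. It is a model containing W, and these cells create no adjacency between old elements. A clique with a new element of such a cell lies in that cell. Any other clique with an element outside H is a clique of one version. The remaining cliques consist of chosen edges. So B falsifies *Bad*. ■

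### 6.2. A reduction for rank one

From now on Σ has rank 1. We adapt the classical reduction for paths with forbidden pairs [7].

A *gadget* consists of unfoldings L¹,…,Lᵐ, with m ≥ 2, glued along finitely many elements, and a constant-free UCQ *Bad* with connected disjuncts. No two elements of one unfolding are identified, and distinct blocks share at most one element. We also require:

**(G1)** The union of any m − 1 of the unfoldings falsifies *Bad*.

*Segments.* Let k bound the size of the disjuncts of *Bad*. Spine blocks have depth 0, and any other block has depth one more than its parent. Choose d ≥ 1 so that all glued elements lie in blocks of depth at most d.

Consider a block of depth d + 1, with role q and root z. By (P3), there is a finite model in which z has q, and in which any k tuples map to chase_Σ(f_q), fixing z. Replace the block and its descendants by a copy of this model, using the same model for equal roles.

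The *trimmed* unfoldings obtained in this way are models. Any k tuples of one map back to the original unfolding, fixing the retained blocks. So (G1) still holds.

A *segment* of a trimmed unfolding consists of K_{−n},…,K_{n−1} and everything that descends from them off the spine. It runs from x_{−n} to xₙ. Here n is a sufficiently large fixed multiple of the cycle lengths. In particular n > k, and the glued elements are at distance more than k from both ends.

*The database.* Given a 3-CNF formula, build m circular networks. Network i consists of copies of the segment of Lⁱ, joined end to start.

- Network 1 has, for each variable in turn, two parallel paths of segments, labelled true and false.
- Network 2 has, for each clause in turn, three parallel segments, one per literal.
- Any other network is a single cycle of segments.

For each literal occurrence, reserve a separate segment in every network. In network 1 it lies on the path whose value falsifies the literal. In network 2 it is the literal's own segment. Glue these m segments as in the gadget.

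Each network also has an unreserved starting segment, parallel to no other. Let W consist of the last spine blocks of the starting segments. The union D of the networks is a model.

A solution *traverses* a segment if it contains all its spine blocks. Our second requirement on a gadget is:

**(G2)** A solution containing the first spine block of a reserved segment traverses it. No solution traverses all m segments of an occurrence.

**Lemma 4.** If there is a gadget satisfying (G1) and (G2), then CDPⁿ(Q,Σ) is NP-hard for some UCQ Q.

**Proof.** Given a satisfying assignment, choose a route around each network. Follow the assignment in network 1 and true literals in network 2. The union B of the routes is a model containing W. A connected set of at most k tuples of B either is isomorphic to a subset of one trimmed unfolding, or lies in the segments of one occurrence. At most m − 1 of those segments were chosen. By (G1), B falsifies *Bad*.

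Conversely, let B be a solution. By Lemma 2, if B contains the last spine block of a segment, it contains the first spine block of some following segment. It then traverses that segment, by Lemma 2 or (G2). So B traverses a route around every network. By (G2), each literal on the route in network 2 is true under the assignment given by the route in network 1. Now apply Lemma 1(b). ■

### 6.3. Unfoldings that are not lines

Let Z be a set of non-joints of an unfolding L. We write L_Z for L without the blocks rooted in Z and their descendants. We write A/Z for the result of identifying all elements of Z in A. The next lemma is proved in the Appendix.

**Lemma 5.** Suppose L has an element that is not a joint. Then there are a finite set Z of non-joints, and a finite connected A ⊆ L_Z in which all of them occur, such that A/Z does not map to L. Moreover, |Z| = 2 or no block contains two elements of Z.

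**Proposition 5.** If Σ has rank 1 and violates (T1), then CDPⁿ(Q,Σ) is NP-hard for some UCQ Q.

**Proof.** Unfold a simple cycle through an offending role. The unfolding L has a non-joint, so Lemma 5 gives Z and A. Necessarily |Z| ≥ 2.

Order Z, and let Y be a large finite ordered set. For each increasing injection from Z to Y, take a fresh copy of L and identify its set Z with the image. By the last clause of Lemma 5, distinct blocks share at most one element.

Call an instance *sound* if all its finite subsets map to L. The union of the copies is not sound. To see this, suppose the union of the copies of A maps to L. Any two elements of Y lie in a common copy of A, and L has bounded degree. So the size of the image of Y is bounded independently of |Y|. For large Y, some |Z| elements have the same image. Then A/Z maps to L, a contradiction.

Choose a minimal family L¹,…,Lᵐ of copies whose union is not sound. Then m ≥ 2. The union of the (Lⁱ)_Z is already not sound, since homomorphisms to L extend from blocks to their descendants. Choose a finite connected subset J of it that does not map to L. Let *Bad* be J, read as a conjunctive query. Minimality gives (G1).

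For (G2), note that no block of (Lⁱ)_Z has a glued root. So Lemma 2 forces the whole spine of a segment from its first block. It also forces all retained blocks of (Lⁱ)_Z in the segment, except possibly those hanging from its last joint. For large d and n, the forced blocks of the m segments cover J. ■

### 6.4. Incompatible lines

**Proposition 6.** If Σ has rank 1 and satisfies (T1), but is not threadlike, then CDPⁿ(Q,Σ) is NP-hard for some UCQ Q.

**Proof.** All unfoldings are now lines. Two roles p and q, on the same cycle or on different cycles, *clash* if no element of either line has both.

A clash yields a gadget. Take a copy of each line, and glue the root of a p-block in the first to the root of a q-block in the second. Let *Bad* say that some element has both p and q. Then (G1) is immediate. Neither line supplies the other's need at the glued element, so Lemma 2 gives (G2).

Suppose first that (T2) holds and (T3) fails. Take roles p and q on cycles with incomparable types T and T′. If p ∈ T′, some element of the second line has p⁻, and so T = {p⁻}* ⊆ T′. Hence p ∉ T′. Likewise q ∉ T, and the roles clash.

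Now suppose that a simple cycle p₀,…,p_{ℓ−1} violates (T2), so ℓ ≥ 2. Let L be its line. Call a role *maximal* if it is ⊑-maximal among all the p_i and p_i⁻. Inversion preserves maximality. Every binary position of x_i is ⊑ p_{i−1}⁻ or ⊑ p_i. So x_i has a maximal role only if that role is p_{i−1}⁻ or p_i.

*Case 1: all maximal roles are symmetric.* Then they all lie on the cycle. There are at least two. Indeed, if p_i were the only one, we would have p_{i+1} ⊑ p_i = p_i⁻, and p_{i+1} would not be a need.

Suppose two of them occur together at x_{i+1}. Then they are p_i and p_{i+1}, and p_{i+1} ≤ p_i⁻ = p_i. As x_i has p_i, it also has p_{i+1}. So p_{i+1} = p_{i−1}⁻ = p_{i−1}, and the cycle is alternating, contrary to assumption. Hence the two roles clash.

*Case 2: some maximal role is not symmetric.* After inverting and renumbering, we may assume it is p = p₀. No x_i has both p and p⁻, since this would give p_{i−1} = p_i. If p⁻ lies on the cycle, we have a clash. Otherwise, the only elements that have p are the x_{jℓ}.

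In this last situation, glue x₀ in a first copy of L to x₁ in a second copy, and call the glued element v. Let *Bad* be the union of all connected conjunctive queries without constants that have at most ℓ + 1 atoms and are false in L. Then (G1) holds. No solution traverses both segments, because v would have both p and p⁻. Lemma 2 applies throughout the first segment, since x₁ does not have p.

It remains to show that a solution B containing the block K₀ of the second segment also contains its block K₁. As B is a model, there are elements w₀ = x₀, w₁ = v, w₂,…,w_{ℓ+1} and tuples φ₀,…,φ_ℓ of B, where φ_i has w_i at p_i and w_{i+1} at p_i⁻.

As B falsifies *Bad*, these tuples map to L. After a shift, w₀ is sent to x₀. In L, the element x_i has p_i only in K_i, so by induction each w_i is sent to x_i. In particular, the w_i are distinct.

If φ₁ belonged to the first segment, then w₁,…,w_ℓ would run along that segment to its element x_{ℓ−1} or x_{1−ℓ}. Neither has p, whereas w_ℓ does. So φ₁ lies in the block K₁ of the second segment, and Lemma 2(b) applies. This proves (G2). ■

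This completes the proof of Theorem 1.

## 7. Causality with Exogenous Tuples

Exogenous tuples can force many independent choices without any recursion. This makes the classification simpler.

**Theorem 2.** If Σ is equivalent to a set of full INDs, then CDP(Q,Σ) is first-order definable for every UCQ Q. Otherwise it is NP-complete for some conjunctive query with one additional predicate.

**Proof.** In the first case, every set of tuples has a least model containing it. It is obtained by applying once each of the finitely many full INDs implied by Σ, and so it is first-order definable. In Lemma 1(a), it suffices to test that the least model containing Dˣ ∪ W omits τ and falsifies Q.

In the second case, some σ ∈ Σ, say from R to S, does not follow from the full INDs implied by Σ. Let R(ā) be simple. Its chase has no σ-witness for R(ā) over the elements of ā, since that would give an implied full IND entailing σ. By (P3), some finite model M containing R(ā) has no such witness either.

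Given a 3-CNF formula, take for each clause three copies of M that share exactly the elements ā, one copy per literal. Different clauses use disjoint elements. Make each clause's tuple R(ā) exogenous, and the other tuples of the copies endogenous. Every σ-witness for R(ā) belongs to exactly one of the three copies.

Add an exogenous tuple C(ū,ū′) whenever S(ū) and S(ū′) are such witnesses for complementary literals. Finally, add a disjoint exogenous copy of M, containing a tuple S(ē), and the endogenous tuple τ = C(ē,ē). Let

Q = ∃x̄∃ȳ (S(x̄) ∧ C(x̄,ȳ) ∧ S(ȳ)).

Then τ is a cause iff some submodel contains all exogenous tuples, omits τ, and falsifies Q. Such a submodel selects a literal from each clause, with no two complementary. Conversely, a satisfying assignment gives such a submodel, by keeping the copy of one true literal per clause. ■

**Example 3** (Example 2 continued). The IND Dep[1,2] ⊆ Course[3,2], with Course ternary, is terminating but not equivalent to full INDs. Under it, causes are first-order definable for every UCQ when all tuples are endogenous. With exogenous tuples, causality is NP-complete for some conjunctive query. ■

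## 8. Discussion and Conclusions

INDs make causality hard when they force many choices of witnesses and a query can detect conflicts between those choices. With exogenous tuples, any essential existential quantifier is enough. Without them, the choices must come from recursion, and threadlike recursion is the only kind that escapes NP-hardness.

### 8.1. Causes and repairs

The negation of a UCQ is a set of denial constraints. So (W,E,Q) has a solution iff W is contained in some subset repair of E with respect to Σ and those constraints. This extension problem is studied for classes of dependencies in [11]. Our upper bounds allow any finite E, and our lower bounds use a fixed W. Theorem 1 therefore also classifies the sets of INDs by the complexity of deciding whether a fixed number of tuples survive together in some repair, in the worst case over denial constraints without built-ins.

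### 8.2. Open problems

We have classified sets of dependencies by their hardest query. A classification of individual pairs (Q,Σ) is a finer question. The hard queries in Theorem 1 are unions, and we do not know the boundary for single conjunctive queries when all tuples are endogenous.

Proposition 2 depends on the absence of inequalities, which could detect merging walks. The lower bounds depend on having several witnesses to choose from, so they do not cover databases that are also required to satisfy keys. The corresponding classification for causal responsibility is also left open.

## References

[1] L. Bertossi. Specifying and computing causes for query answers in databases via database repairs and repair programs. arXiv:1712.01001.

[2] L. Bertossi, B. Salimi. From causes for database queries to repairs and model-based diagnosis and back. *Theory of Computing Systems*, 2017.

[3] L. Bertossi, B. Salimi. Causes for query answers from databases: Datalog abduction, view-updates, and integrity constraints. arXiv:1611.01711.

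[4] M. Bienvenu, D. Figueira, P. Lafourcade. How hard is it to decide if a fact is relevant to a query? arXiv:2604.22422.

[5] J. Chomicki, J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. *Information and Computation*, 2005.

[6] A. Deutsch, A. Nash, J. Remmel. The chase revisited. *PODS*, 2008.

[7] H. Gabow, S. Maheshwari, L. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 1976.

[8] D. Johnson, A. Klug. Testing containment of conjunctive queries under functional and inclusion dependencies. *Journal of Computer and System Sciences*, 1984.

[9] M. Leclère, M.-L. Mugnier, M. Thomazo, F. Ulliana. A single approach to decide chase termination on linear existential rules. arXiv:1810.02132.

[10] C. Lutz, İ. Seylan, F. Wolter. Ontology-based data access with closed predicates is inherently intractable (sometimes). *IJCAI*, 2013.

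[11] L. Marconi, R. Rosati. Consistent query answering for expressive constraints under tuple-deletion semantics. arXiv preprint, 2022.

[12] A. Meliou, W. Gatterbauer, K. Moore, D. Suciu. The complexity of causality and responsibility for query answers and non-answers. *PVLDB*, 2010.

[13] R. Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. *Journal of Computer and System Sciences*, 2011.

[14] C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 1984.

[15] R. B. Thapa, S. Staab. Causality and minimal supports in recursive Datalog. arXiv:2607.16443.

## Appendix A. Proof of Lemma 5

*Case 1: some tuple of a block contains two elements that are neither joints nor the root of that block.* Let Z consist of these two elements, and let A be the tuple. Then A/Z is not simple, so it does not map to L.

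Assume from now on that Case 1 does not apply. Then every tuple of arity at least 3 lies in the spine and contains a joint. Let α ≥ 2 be the largest arity occurring in L.

*Case 2: α = 2, and some binary tuple contains no joint.* By (B3), all blocks have at most two elements, so the adjacency graph of L is a tree. Let z and w be the elements of that tuple, and let z′ be the shift of z by ℓ. One of z and w is at odd distance from z′. Let Z consist of that element and z′, and let A consist of the blocks along the path between them. Then A ⊆ L_Z. The instance A/Z contains an odd cycle, so it does not map to L.

*Case 3: otherwise.* Now every tuple of arity α contains a joint. Moreover, either all these tuples lie in the spine, or α = 2 and every element is within distance 1 of a joint.

Take a non-joint z, and let z_j be its shift by jℓ. Put Z = {z₁,…,z_s}, with s large. No block contains two of these elements. Let A consist of the spine from x_ℓ to x_{sℓ} and, for each j, the blocks leading from x_{jℓ} to z_j. Then A is a finite connected subset of L_Z.

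Suppose A/Z maps to L. The images of the joints x_{jℓ} lie within a distance of the image of Z that does not depend on s. For large s, two of them coincide. Repeating the map between these two joints periodically gives a homomorphism from the whole spine to L with finite image. Extend it to the descendants, obtaining an endomorphism h of L.

Let F be the set of tuples of arity α in h(L). It is nonempty. It is finite, by the description of this case and the bounded degree of L. As h maps F into F, some positive power g of h fixes a tuple of F. So g fixes a joint x_j.

Let L′ consist of K_j and its descendants. It shares only x_j with the rest of L. Hence the map e that agrees with g on L′, and is the identity elsewhere, is an endomorphism. By (P1), e(L) is a submodel of L containing K_{j−1}. By Lemma 2 it contains L′, which has infinitely many tuples of arity α. But every tuple of arity α in e(L) ∩ L′ belongs to the finite set F. This contradiction shows that A/Z does not map to L. ■
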